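# Low Regret Forces Excitation: Sharp Identification Rates for Adaptive Control of the Linear Quadratic Regulator

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how little an adaptive controller for the Linear Quadratic Regulator (LQR) can learn about its system. For any policy and almost every system with $p$ inputs, we prove that regret at most $T^{\alpha+o(1)}$, with $1/2\le\alpha<1$, forces the smallest eigenvalue of the Gram matrix to reach $T^{\gamma_p(\alpha)-o(1)}$ infinitely often, where

$$\gamma_p(\alpha)=\min\big\{\tfrac12,\ \alpha^{1/p}(1-\alpha)^{1-1/p}\big\}.$$

The excitation comes from changes of the feedback gain, which no learning policy can avoid. An explicit algorithm shows that the exponent cannot be improved for any $p$ and $\alpha$. As a consequence, we determine in all dimensions which least squares estimation rates are compatible with regret between $T^{1/2}$ and $T^{2/3}$. With a single input, sublinear regret alone forces excitation of order $\sqrt{T\log\log T}$ infinitely often, and this is also sharp.

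## 1 Introduction

An adaptive controller can be judged by its cost and by the model it produces. Dean, Mania, Matni, Recht and Tu [5] studied both criteria for LQR. Their algorithm has regret $\widetilde O(T^{2/3})$ and estimates the dynamics at rate $\widetilde O(T^{-1/3})$. They showed that excitation, measured by the smallest eigenvalue of the Gram matrix, must be paid for in regret, and they conjectured that this eigenvalue limits every estimator. In their experiments, optimism (OFU) and Thompson sampling (TS) also identified the system well without injecting noise. They suggested that switching between controllers excites the system more than existing theory explained.

In this paper we prove that switching excites the system under every policy with low regret, and we compute by how much. The bound of [5] limits how well a low-regret policy can identify the system. Ours limits how badly it can do so.

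**Related Work.** The relevant results fall into three groups.

*Regret and exploration at one horizon:* Regret $\widetilde O(\sqrt T)$ is achievable [2, 4, 12], and it is optimal, as shown by Simchowitz and Foster [15]; see also [11, 19]. Their argument builds on an observation of Polderman [13]. It shows, on average over nearby systems, that regret $T^\alpha$ requires exploration of order $T^{1-\alpha}$. Wagenmaker et al. [17] show in the other direction that low regret limits the quality of a learned controller. For linear bandits with curved action sets, Banerjee et al. [3] show that $\sqrt T$ regret forces the smallest eigenvalue of the expected Gram matrix to grow at least like $\sqrt T$. These arguments examine one horizon at a time. We borrow from [15] the perturbations that preserve the closed loop and the idea of regressing inputs on states.

*Identification by particular algorithms:* Faradonbeh et al. [7] show that the optimal gain and closed loop together determine the system exactly when $A$ is invertible. They also prove $\widetilde O(T^{-1/4})$ estimation rates for two randomized algorithms, including a version of TS. Wang and Janson [18] give exact asymptotics for certainty equivalence with injected noise. These rates rely on the randomization of the algorithm.

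*Excitation by switching:* It is classical that alternating among enough fixed regulators makes a closed loop identifiable [16]. The dispersion of past prices plays a similar role in dynamic pricing [9]. Here the regulators converge, and the question is how much dispersion learning necessarily creates.

**Contributions.** We prove that (i) regret $T^{\alpha+o(1)}$ forces the excitation exponent $\gamma_p(\alpha)$; (ii) this exponent is attained on open sets of systems whenever $\alpha\le2/3$, or the state is scalar, or the input is scalar; and (iii) sublinear regret forces excitation of order $\sqrt{T\log\log T}$ in every fixed input direction, infinitely often.

For every $\alpha\in(1/2,1)$, the exponent $\gamma_p(\alpha)$ is strictly larger than the one-horizon exponent $1-\alpha$. At the regret level $T^{2/3}$ of [5], the one-horizon trade-offs would allow any least squares error $T^{-\rho}$ with $1/6\le\rho\le1/3$. We show that the true range is

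$$\min\{1/4,\ 2^{1/p}/6\}\le\rho\le1/3 .$$

## 2 Problem Statement and Preliminaries

The system is

$$x_{t+1}=Ax_t+Bu_t+w_t,\qquad x_0=0,\qquad w_t\overset{\text{i.i.d.}}{\sim}\mathcal N(0,I_n),$$

with $x_t\in\mathbb R^n$ and $u_t\in\mathbb R^p$. Other noise levels follow by rescaling. The parameter $\theta=[A\ \ B]$ is unknown and stabilizable, and the cost matrices $Q,R\succ0$ are known. Let $P_\theta$ be the stabilizing solution of the Riccati equation, and put

$$H_\theta=R+B^\top P_\theta B,\qquad K_\theta=-H_\theta^{-1}B^\top P_\theta A,\qquad L_\theta=A+BK_\theta .$$

These matrices are analytic in $\theta$ on the open set of stabilizable systems [6], and they satisfy

$$RK_\theta+B^\top P_\theta L_\theta=0,\qquad P_\theta=Q+K_\theta^\top RK_\theta+L_\theta^\top P_\theta L_\theta. \tag{2.1}$$

A *policy* chooses each $u_t$ as a measurable function of $x_0,\dots,x_t$ and an independent random seed. These variables generate the $\sigma$-algebra $\mathcal F_t$. As in [5], the policy runs forever, and its regret is

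$$\mathsf{Regret}(T)=\sum_{t<T}\big(x_t^\top Qx_t+u_t^\top Ru_t-\operatorname{Tr}P_\theta\big).$$

A trajectory is *self-tuning* if $\limsup_T\mathsf{Regret}(T)/T\le0$. With $z_t=(x_t,u_t)$, the Gram matrix and the *excitation* are

$$V_T=\sum_{t<T}z_tz_t^\top,\qquad \lambda_T=\lambda_{\min}(V_T).$$

For a given policy, a statement holds *almost everywhere* if it holds with probability one for Lebesgue-almost every stabilizable $\theta$. A lower bound valid for all policies must allow exceptional systems. For instance, the policy $u_t=K_{\theta_0}x_t$ is optimal at $\theta_0$ and has $\lambda_T=0$.

### 2.1 Preliminaries: The Average Gain

Let $X_T=\sum_{t<T}x_tx_t^\top$, which is almost surely invertible for $T>n$. Define the average gain and its residual by

$$\bar K_T=\Big(\sum_{t<T}u_tx_t^\top\Big)X_T^{-1},\qquad G_T=\sum_{t<T}(u_t-\bar K_Tx_t)(u_t-\bar K_Tx_t)^\top .$$

Thus $G_T$ measures the part of the input that no single static feedback explains. For every gain $K$, the normal equations give

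$$\sum_{t<T}(u_t-Kx_t)(u_t-Kx_t)^\top=G_T+(K-\bar K_T)X_T(K-\bar K_T)^\top. \tag{2.2}$$

Taking $K=\bar K_{T'}$ with $T'\ge T$ yields

$$G_{T'}\succeq G_T+(\bar K_{T'}-\bar K_T)X_T(\bar K_{T'}-\bar K_T)^\top. \tag{2.3}$$

This is the switching effect: correcting a gain error of size $\delta$ that has been in use for $T$ steps creates excitation of order $T\delta^2$.

## 3 Algorithm and Guarantees

Algorithm 1 is designed to keep regret low while exciting the system as little as possible. For $\alpha\in[1/2,1)$ we write

$$\beta=1-\alpha,\qquad\kappa=(\alpha/\beta)^{1/p}.$$

Then $\gamma_p(\alpha)=\beta\kappa$ for $p\ge2$, and $\gamma_1(\alpha)=1/2$.

---

**Algorithm 1** Adaptive control by one-row updates

**Require:** a stabilizable $\theta_0$, an open ball $\mathcal B$ centered at $\theta_0$, exponents $\alpha,\gamma$, and $\chi\in\{0,1\}$.

Set $T_1=2$, $T_{j+1}=\lceil2T_j^\kappa\rceil$, $N_j=\lceil T_j^\alpha\rceil$ and $\sigma_j^2=T_j^{\gamma-\alpha}$. Draw $\eta_t\sim\mathcal N(0,I_p)$ independently. Let $v_{1-p},\dots,v_0$ be the standard basis of $\mathbb R^p$, let $\hat\theta_i=\theta_0$ for $i\le0$, and let $K^{(0)}=K_{\theta_0}$. Play $u_t=K^{(0)}x_t$ for $t<T_1$.

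**For** $j=1,2,\dots$:

1. Choose a unit vector $e_j$ orthogonal to $v_{j-p+1},\dots,v_{j-1}$. Set $\Sigma_j=e_je_j^\top+\sigma_j(I-e_je_j^\top)$.
2. For $T_j\le t<T_j+N_j$, probe with $u_t=K^{(j-1)}x_t+\Sigma_j\eta_t$.
3. Let $\hat\theta_j$ be the least squares estimate from these $N_j$ transitions. Replace it by $\theta_0$ if it is not unique or lies outside $\mathcal B$.
4. Set $v_j=H_{\hat\theta_j}e_j/\|H_{\hat\theta_j}e_j\|$. Define $K^{(j)}$ by $v_i^\top K^{(j)}=v_i^\top K_{\hat\theta_i}$ for $j-p<i\le j$.
5. For $T_j+N_j\le t<T_{j+1}$, play $u_t=K^{(j)}x_t+\chi\,t^{(\gamma-1)/2}\eta_t$.

**If** $n=1$, replace Step 1 by $\Sigma_j=\sigma_jI$ and Step 4 by $K^{(j)}=K_{\hat\theta_j}$.

---

The algorithm serves as an extremal example and is not intended for practical use. The option $\chi=1$ adds a weak background noise, which makes the excitation grow at a regular rate.

### 3.1 Excitation Upper Bounds

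**Theorem 3.1.** *Every stabilizable $\theta_0$ is the center of an open ball $\mathcal B$ with the following property. Let $\alpha\in[1/2,1)$ and $\beta\kappa\le\gamma\le\alpha$, and suppose that $n=1$ or $\gamma\ge2\alpha-1$. For every $\theta\in\mathcal B$, Algorithm 1 almost surely satisfies:*

*(a) $\mathsf{Regret}(T)\le T^{\alpha+o(1)}$ and $\lambda_T\le T^{\gamma+o(1)}$.*

*(b) If $\chi=1$, then $\lambda_T=T^{\gamma+o(1)}$.*

*(c) If $\chi=0$ and $\gamma=\beta\kappa$, then $\lambda_{T_j}\le T_j^{1-\alpha+o(1)}$.*

*(d) If $\chi=0$, $\alpha=\gamma=1/2$, and $N_j$ is changed to $\lceil\sqrt{T_j\log(j+1)}\,\rceil$, then $\operatorname{Tr}G_T=O(\sqrt{T\log\log T})$.*

The condition $\gamma\ge2\alpha-1$ is automatic when $\alpha\le2/3$, because $\gamma\ge\beta$.

The exponent arises as follows. A row $v_j^\top K^{(j)}$ that is set at time $T$ has squared error about $T^{-\alpha}$. The regret budget allows it to be kept until time $T^{\alpha/\beta}$. Staggering the $p$ rows therefore gives $\kappa^p=\alpha/\beta$. During epoch $j$, the oldest row dates from time about $T_j^{\kappa^{1-p}}$. The excitation that it has accumulated is about $T_j^{\alpha\kappa^{1-p}}=T_j^{\beta\kappa}$.

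### 3.2 Excitation Lower Bounds

Our main result applies to every policy, including nonlinear and randomized ones.

**Theorem 3.2.** *Fix any policy. Almost everywhere, the following holds for all $\alpha\in[1/2,1)$. If $\mathsf{Regret}(T)\le T^{\alpha+o(1)}$, then*

$$\limsup_{T\to\infty}\frac{\log\lambda_T}{\log T}\ \ge\ \gamma_p(\alpha), \tag{3.1}$$

*and*

$$T^{1-\alpha-o(1)}\le\lambda_T\le T^{\alpha+o(1)}. \tag{3.2}$$

The bounds (3.2) are pathwise forms of the trade-offs in [15] and [5]. The new phenomenon is (3.1).

Theorem 3.1 shows that (3.1) is sharp when $\alpha\le2/3$, $n=1$ or $p=1$. For $p\ge2$ take $\gamma=\beta\kappa$, and for $p=1$ run the algorithm with both exponents equal to $1/2$. By Theorem 3.1(c), the limit superior cannot be replaced by a limit inferior when $\alpha>1/2$.

To see the idea of the proof, suppose that some input direction has excitation $\lambda$ at time $T$. The average gain is then wrong by about $\lambda^{-1/2}$ in that direction. Low regret sets a deadline for correcting the error, and by (2.3) the correction creates excitation $T/\lambda$. With one input, we conclude from $\max\{\lambda,T/\lambda\}\ge\sqrt T$.

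With several inputs, a policy can move its weak direction around, as Algorithm 1 does. We handle all such strategies with a potential function of the whole spectrum of $G_T$. Following logarithmic eigenvalues in logarithmic time is in the spirit of the parametric geometry of numbers [14], although we use no result from it.

In a fixed direction, no rate of regret is needed.

**Theorem 3.3.** *Fix any policy and any unit vector $v\in\mathbb R^p$. Almost everywhere, if the trajectory is self-tuning, then*

$$\limsup_{T\to\infty}\frac{v^\top G_Tv}{\sqrt{T\log\log T}}\ \ge\ \frac{\|P_\theta L_\theta\|}{100\,\|H_\theta\|}>0 .$$

*If in addition $p=1$, then $\limsup_T\lambda_T/\sqrt{T\log\log T}>0$.*

By Theorem 3.1(d), this order of growth is exact.

### 3.3 Parameter Estimation Rates

Let $\hat\theta(T)$ be the least squares estimate from the first $T$ transitions. We measure its error at the doubling times $T=2^k$. Part (a) below is an almost-everywhere form of the conjecture in [5], and follows from a standard Bayesian argument.

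**Proposition 3.4.** *Fix a policy and any $\mathcal F_T$-measurable estimators $\tilde\theta(T)$. Almost everywhere, along $T=2^k$:*

*(a) $\|\tilde\theta(T)-\theta\|\ge k^{-2}(1+\lambda_T)^{-1/2}$ for all large $k$.*

*(b) If $\mathsf{Regret}(T)\le T^{\alpha+o(1)}$ for some $\alpha<1$, then $\|\hat\theta(T)-\theta\|=\lambda_T^{-1/2}\,T^{o(1)}$.*

In particular, whenever a policy has regret at most $T^{1/2+o(1)}$, its least squares error is $T^{-1/4+o(1)}$, almost everywhere. This covers OFU and TS on any trajectory along which they achieve that regret. More generally, we obtain the full range of estimation rates.

**Corollary 3.5.** *Let $\alpha\in[1/2,1)$, and suppose that $\alpha\le2/3$, $n=1$ or $p=1$. The following are equivalent.*

*(i) Some policy has $\mathsf{Regret}(T)\le T^{\alpha+o(1)}$, and $\|\hat\theta(T)-\theta\|=T^{-\rho+o(1)}$ along $T=2^k$, almost surely for every $\theta$ in a set of positive measure.*

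*(ii) $\gamma_p(\alpha)/2\le\rho\le\alpha/2$.*

## 4 Conclusions and Future Work

Correcting a poorly chosen gain excites the system, so low regret limits identification from both sides. The upper limit is the one proposed in [5]. The lower limit is $\gamma_p(\alpha)$, and it depends on the number of inputs.

Two questions remain open. First, when $n,p\ge2$ and $\gamma_p(\alpha)<2\alpha-1$, Theorem 3.2 holds but we do not know whether it is sharp. Second-order terms of the map $\theta\mapsto K_\theta$ then obstruct Algorithm 1, and the answer may depend on $n$. Second, our results are asymptotic. It would be useful to have finite-time versions with explicit burn-in periods.

## Appendix A. Regret Decomposition and Gain Sensitivity

Both lemmas in this appendix are variants of standard facts [7, 15]. Write $\mathcal E_T=\sum_{t<T}\|u_t-K_\theta x_t\|^2$.

**Lemma A.1.** *For every policy and every stabilizable $\theta$, the following hold almost surely.*

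*(a) If $\operatorname{Tr}V_T=O(T)$, then $\mathsf{Regret}(T)\le\|H_\theta\|\mathcal E_T+O(\sqrt T\log T)$.*

*(b) A self-tuning trajectory has $\operatorname{Tr}V_T=O(T)$ and $\mathcal E_T=o(T)$. If $\mathsf{Regret}(T)\le T^{\alpha+o(1)}$ with $\alpha\in[1/2,1)$, then $\mathcal E_T\le T^{\alpha+o(1)}$.*

*(c) A self-tuning trajectory has $\bar K_T\to K_\theta$ and $\lambda_T\asymp\lambda_{\min}(G_T)$. For all large $T$ it satisfies*

$$\operatorname{Tr}G_T+\tfrac T2\|\bar K_T-K_\theta\|^2\le\mathcal E_T, \tag{A.1}$$

$$G_{2T}\succeq G_T+\tfrac T2(\bar K_{2T}-\bar K_T)(\bar K_{2T}-\bar K_T)^\top. \tag{A.2}$$

*Proof.* We drop the subscript $\theta$. Completing the square gives

$$\mathsf{Regret}(T)=\sum_{t<T}(u_t-Kx_t)^\top H(u_t-Kx_t)-x_T^\top Px_T+M_T, \tag{A.3}$$

where $M_T=\sum_{t<T}(2w_t^\top P\theta z_t+w_t^\top Pw_t-\operatorname{Tr}P)$.

We use the following strong law [10, Lemma 2]. Suppose that $g_t$ are martingale differences with bounded conditional variances, $a_t$ is predictable, and $s_T=\sum_{t<T}a_t^2$. Then almost surely $\sum_{t<T}a_tg_t=O(1+s_T^{1/2}\log(2+s_T))$.

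If $\operatorname{Tr}V_T=O(T)$, it follows that $M_T$ and $\sum_{t<T}z_tw_t^\top$ are $O(\sqrt T\log T)$. This proves (a). It also gives

$$X_{T+1}\succeq\sum_{t<T}\big(w_tw_t^\top+\theta z_tw_t^\top+w_tz_t^\top\theta^\top\big)=TI+o(T),$$

so $X_T\succeq(T/2)I$ for large $T$.

A self-tuning trajectory has $\operatorname{Tr}V_T=O(T)$ because $Q,R\succ0$. Hence each interval $[T,2T)$ contains a time $T'$ with $\|x_{T'}\|=O(1)$. Applying (A.3) at $T'$ gives

$$\lambda_{\min}(H)\,\mathcal E_T\le\mathsf{Regret}(T')+O(\sqrt T\log T),$$

which proves (b).

Inequalities (A.1) and (A.2) follow from (2.2), (2.3) and $X_T\succeq(T/2)I$. By (A.1), $\bar K_T\to K$ and $G_T=o(T)$. The comparison of eigenvalues then follows from

$$V_T=\begin{bmatrix}I&0\\ \bar K_T&I\end{bmatrix}\begin{bmatrix}X_T&0\\0&G_T\end{bmatrix}\begin{bmatrix}I&0\\ \bar K_T&I\end{bmatrix}^\top.\qquad\blacksquare$$

**Lemma A.2.** *The derivative of $K_\theta$ in the direction $[\Delta_A\ \ \Delta_B]$ is*

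$$\dot K=-H_\theta^{-1}\Delta_B^\top P_\theta L_\theta+O(\|\Delta_A+\Delta_BK_\theta\|),$$

*uniformly on compact sets of stabilizable systems. Moreover, $L_\theta\ne0$ whenever $A\neq0$.*

*Proof.* Put $F=\Delta_A+\Delta_BK$, so that $\dot L=F+B\dot K$. Differentiating (2.1) gives

$$H\dot K=-\Delta_B^\top PL-B^\top\dot PL-B^\top PF,\qquad \dot P=L^\top\dot PL+F^\top PL+L^\top PF .$$

Since $L$ is stable, the second equation gives $\dot P=O(\|F\|)$, and the formula follows. If $L=0$, then (2.1) gives $K=0$, and so $A=0$. $\blacksquare$

## Appendix B. Analysis of Algorithm 1

Throughout, $C$ denotes a constant that does not depend on time. Note that $N_j\le T_j$ and $T_{j+1}=T_j^{\kappa+o(1)}$, and that $O(\log T)$ epochs begin before time $T$.

### B.1 Stability

Start with a ball $\mathcal B$ whose closure consists of stabilizable systems. For $n\ge2$, let $U_j$ be the matrix with columns $v_{j-p+1},\dots,v_j$. Then $|\det U_j|$ is the product of the distances of each column from the span of the earlier ones.

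For a column $v_i$ with $i\le0$, this distance is $1$. For $i\ge1$, the earlier columns are orthogonal to $e_i$, so the distance is at least $e_i^\top v_i\ge\lambda_{\min}(R)/\sup_{\mathcal B}\|H_\theta\|$. The columns are unit vectors, so $U_j^{-1}$ is uniformly bounded. Hence Step 4 is well defined, and for every $K$,

$$\|K^{(j)}-K\|\le C\max_{j-p<i\le j}\|v_i^\top(K_{\hat\theta_i}-K)\|. \tag{B.1}$$

The constant remains valid when $\mathcal B$ shrinks.

Let $r$ be the radius of $\mathcal B$. Then $K^{(j)}=K_{\theta_0}+O(r)$, by (B.1) if $n\ge2$ and directly if $n=1$. Therefore $A+BK^{(j)}=L_{\theta_0}+O(r)$ for all $\theta\in\mathcal B$.

By (2.1), $L_{\theta_0}$ is a strict contraction in the norm defined by $P_{\theta_0}$. Fix $r$ so small that all the matrices $A+BK^{(j)}$ contract this norm by a common factor $\tau<1$. Unrolling the dynamics and applying Cauchy–Schwarz gives

$$\|x_t\|^2\le C\sum_{l<t}\tau^{t-l}\big(\|w_l\|^2+\|\eta_l\|^2\big). \tag{B.2}$$

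Consequently $x_t$ has bounded fourth moments. Also, almost surely, $\operatorname{Tr}V_T=O(T)$ and $\|x_t\|+\|\eta_t\|=O(\log t)$.

### B.2 Estimation

**Lemma B.1.** *Let $\mathcal I$ be a deterministic interval of $N$ positive times. Let $\zeta_t=(x_t,s_t\eta_t)$ with deterministic $s_t\in[1,2]$. There are constants $C,C_1$ such that, with probability at least $1-C/N$,*

$$\sum_{t\in\mathcal I}\zeta_t\zeta_t^\top\succeq\tfrac N2I\qquad\text{and}\qquad\sum_{t\in\mathcal I}\|\zeta_t\|^2\le C_1N .$$

*Proof.* Given $w_0,\dots,w_{t-2}$ and $\eta_0,\dots,\eta_{t-1}$, the vector $\zeta_t$ has covariance at least $I$. The differences between $\zeta_t\zeta_t^\top$ and its conditional mean are martingale differences with bounded second moments. Chebyshev's inequality gives the first claim.

By (B.2), the second sum is at most $\sum_lc_l(\|w_l\|^2+\|\eta_l\|^2)$, with deterministic weights satisfying $0\le c_l\le C$ and $\sum_l c_l\le CN$. This variable has mean and variance $O(N)$, so Chebyshev's inequality applies again. $\blacksquare$

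During the $j$-th probing phase, take $s_t=1$. Then $z_t=S_j\zeta_t$, where

$$S_j=\begin{bmatrix}I&0\\K^{(j-1)}&\Sigma_j\end{bmatrix},\qquad\|S_j^{-1}\|\le C/\sigma_j .$$

Let $\Delta=[\Delta_A\ \ \Delta_B]$ be $\theta$ minus the least squares estimate from this phase. When $\sum\zeta_t\zeta_t^\top$ is invertible,

$$\Delta S_j=-\Big(\sum w_t\zeta_t^\top\Big)\Big(\sum\zeta_t\zeta_t^\top\Big)^{-1}.$$

By the Gaussian exponential martingale, the probability that a given entry of $\sum w_t\zeta_t^\top$ exceeds $y$ in modulus while $\sum\|\zeta_t\|^2\le C_1N_j$ is at most $2e^{-y^2/(2C_1N_j)}$. Take $y^2=4C_1N_j\log j$. Lemma B.1 and Borel–Cantelli give, almost surely,

$$\|\Delta S_j\|^2=O(\log j/N_j). \tag{B.3}$$

In particular $\|\Delta\|^2\le T_j^{-\gamma+o(1)}$. Since $\mathcal B$ is open, the estimate is replaced in Step 3 only finitely often.

**Lemma B.2.** *Almost surely, $d_j:=\|K^{(j)}-K_\theta\|$ satisfies $d_j^2\le T_{j+1}^{-\beta+o(1)}$.*

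*Proof.* If $n=1$, then $d_j^2\le T_j^{-\gamma+o(1)}$, and $\gamma\ge\beta\kappa$ gives the claim.

Let $n\ge2$, and put $\varepsilon_j=\|v_j^\top(K_{\hat\theta_j}-K_\theta)\|$. Expand $K_\theta$ around $\hat\theta_j$ using Lemma A.2. Since $v_j^\top H_{\hat\theta_j}^{-1}$ is a bounded multiple of $e_j^\top$, for large $j$ we have

$$\varepsilon_j\le C\big(\|\Delta_Be_j\|+\|\Delta_A+\Delta_BK_{\hat\theta_j}\|+\|\Delta\|^2\big).$$

Now $\Delta S_j=[\Delta_A+\Delta_BK^{(j-1)}\ \ \ \Delta_B\Sigma_j]$ and $\Sigma_je_j=e_j$. Also $\|K_{\hat\theta_j}-K^{(j-1)}\|\le C\|\Delta\|+d_{j-1}$, and $2\gamma\ge\beta+(2\alpha-1)=\alpha$. Hence (B.3) gives

$$\varepsilon_j^2\le T_j^{o(1)}\big(T_j^{-\alpha}+T_j^{-\gamma}d_{j-1}^2\big). \tag{B.4}$$

Let $\vartheta=\min\{\alpha,\ \liminf_j(-\log\varepsilon_j^2/\log T_j)\}$. This is nonnegative because $\varepsilon_j$ is bounded. By (B.1),

$$d_{j-1}^2\le T_{j-p}^{-\vartheta+o(1)}=T_j^{-\vartheta\beta/\alpha+o(1)}. \tag{B.5}$$

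So (B.4) implies $\vartheta\ge\min\{\alpha,\gamma+\vartheta\beta/\alpha\}$. If $\vartheta<\alpha$, this gives

$$\gamma\le\vartheta(2\alpha-1)/\alpha\le\vartheta\gamma/\alpha<\gamma,$$

which is impossible. Thus $\vartheta=\alpha$, and (B.5) is the claim. $\blacksquare$

### B.3 Proof of Theorem 3.1

*Regret.* The $j$-th probing phase contributes at most $T_j^{\alpha+o(1)}$ to $\mathcal E_T$. Any other step $t$ of epoch $j$ contributes at most $t^{o(1)}(d_j^2+t^{\gamma-1})$. This is at most $t^{-\beta+o(1)}$, by Lemma B.2, $t<T_{j+1}$ and $\gamma\le\alpha$. Hence $\mathcal E_T\le T^{\alpha+o(1)}$, and Lemma A.1(a) gives the regret bound.

*Excitation.* Let $T_j<T\le T_{j+1}$ with $j$ large, and put $i=j-p+1$. There is a unit vector $v$ such that

$$v^\top K^{(l)}=v^\top K^{(i)}\quad\text{and}\quad v^\top\Sigma_l=\sigma_lv^\top\qquad\text{for all } i<l\le j .$$

For $n\ge2$, take $v=v_i$. For $n=1$, take $v$ orthogonal to the $p-1$ vectors $K^{(l)}-K^{(i)}\in\mathbb R^p$.

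The vector $(-K^{(i)\top}v,\,v)$ has norm at least one, so

$$\lambda_T\le\sum_{t<T}\big(v^\top(u_t-K^{(i)}x_t)\big)^2 .$$

The times $t<2T_i$ contribute at most

$$2\mathcal E_{2T_i}+2d_i^2\operatorname{Tr}X_{2T_i}\le T_i^{\alpha+o(1)}=T_j^{\beta\kappa+o(1)}.$$

At later times the gain in use is one of $K^{(i)},\dots,K^{(j)}$, so only injected noise contributes. Probing phase $l\in(i,j]$ contributes at most $\sigma_l^2N_lT_l^{o(1)}=T_l^{\gamma+o(1)}$. The background noise contributes at most $\chi T^{\gamma+o(1)}$. Altogether,

$$\lambda_T\le T_j^{\gamma+o(1)}+\chi T^{\gamma+o(1)}.$$

This proves (a). Taking $T=T_{j+1}$ proves (c).

*Part (b).* Let $T=2^k$ be large. The interval $[T/2,T)$ meets at most two probing phases, each of length at most $\lceil T^\alpha\rceil$, and contains at most one $T_j$. It therefore contains a deterministic interval of length at least $T/5$ on which Step 5 runs with a single gain $K$. On that interval,

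$$z_t=\begin{bmatrix}I&0\\K&T^{(\gamma-1)/2}I\end{bmatrix}\zeta_t,\qquad s_t=(T/t)^{(1-\gamma)/2}\in[1,2].$$

Lemma B.1 and Borel–Cantelli give $\lambda_T\ge T^\gamma/C$ for all large $k$. Since $\lambda_T$ is nondecreasing, this extends to all large $T$.

*Part (d).* Here $T_j=2^j$ and $\Sigma_j=I$. The proof of (B.3) applies to the new $N_j$. With (B.1), or directly if $n=1$, it gives $d_j^2=O(\log j/N_j)=O(N_j/T_j)$. The probing phase contributes $O(N_j)$ to $\mathcal E_T$ by Lemma B.1 and Borel–Cantelli. The rest of the epoch contributes $O(d_j^2T_{j+1})=O(N_j)$. Summing over epochs gives $\operatorname{Tr}G_T\le\mathcal E_T=O(\sqrt{T\log\log T})$. $\blacksquare$

## Appendix C. Lower Bounds

### C.1 Uncertainty in the optimal gain

Draw $\theta$ with independent standard Gaussian entries, and let $\bar{\mathbb P}$ be the joint law of $\theta$ and the trajectory. By Fubini's theorem, a statement that holds $\bar{\mathbb P}$-almost surely holds almost everywhere.

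The policy does not depend on $\theta$, so the conditional density of $\theta$ given $\mathcal F_T$ is

$$\pi_T(\theta)\propto\exp\Big(-\tfrac12\|\theta\|_F^2-\tfrac12\sum_{t<T}\|x_{t+1}-\theta z_t\|^2\Big).$$

Its rows are independent Gaussians with covariance $(I+V_T)^{-1}$. For unit vectors $a\in\mathbb R^n$ and $v\in\mathbb R^p$, define

$$W=av^\top[-\bar K_T\ \ I],\qquad q=\operatorname{Tr}\big(W(I+V_T)W^\top\big)=1+\|\bar K_T^\top v\|^2+v^\top G_Tv. \tag{C.1}$$

On every line $s\mapsto\theta+sW$, the density $\pi_T$ is proportional to a Gaussian density in $s$ of variance $1/q$. Thus $\pi_T(\theta+sW)\pi_T(\theta-sW)=e^{-s^2q}\pi_T(\theta)^2$, and so

$$\pi_T(\theta+sW)+\pi_T(\theta-sW)\ge2e^{-s^2q/2}\pi_T(\theta). \tag{C.2}$$

Next we localize. Write $\mu_\theta=\|P_\theta L_\theta\|/\|H_\theta\|$. Fix a stabilizable $\theta_0=[A_0\ \ B_0]$ with $A_0\ne0$, and let $\mu=\mu_{\theta_0}/2$. This is positive by Lemma A.2. Choose unit vectors $a,b$ with $a^\top P_{\theta_0}L_{\theta_0}b=\|P_{\theta_0}L_{\theta_0}\|$.

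**Lemma C.1.** *There is $r>0$ such that the closed ball $\mathcal O$ of radius $r$ about $\theta_0$ consists of stabilizable systems, and*

$$\frac{d}{ds}\Big|_{s=0}v^\top K_{\theta+sav^\top[-K\ \ I]}\,b\le-\mu$$

*whenever $\theta\in\mathcal O$, $\|K-K_{\theta_0}\|\le r$ and $\|v\|=1$.*

*Proof.* At $(\theta,K)=(\theta_0,K_{\theta_0})$, Lemma A.2 shows that the derivative equals $-(v^\top H_{\theta_0}^{-1}v)\|P_{\theta_0}L_{\theta_0}\|\le-2\mu$. The derivative is jointly continuous in $(\theta,K,v)$, and the unit sphere is compact. $\blacksquare$

Let $\mathcal U$ be the open neighborhood of $\theta_0$ on which

$$\|\theta-\theta_0\|<r/2,\qquad\|K_\theta-K_{\theta_0}\|<r/2,\qquad\mu_\theta<1.1\,\mu_{\theta_0}.$$

Countably many such sets cover the stabilizable systems with $A\ne0$. It therefore suffices to prove almost-everywhere statements for $\theta\in\mathcal U$. On a self-tuning trajectory with $\theta\in\mathcal U$, Lemma A.1 gives $\|\bar K_T-K_{\theta_0}\|\le r$ for large $T$.

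**Lemma C.2.** *For $T=2^k$, let $v$ be a measurably chosen unit eigenvector of $G_T$ for its smallest eigenvalue. Almost everywhere, a self-tuning trajectory satisfies, for all large $k$,*

$$\|v^\top(\bar K_T-K_\theta)\|\ge\delta_k:=k^{-2}\big(1+\lambda_{\min}(G_T)\big)^{-1/2}.$$

*Proof.* Condition on $\mathcal F_T$ and suppose that $\|\bar K_T-K_{\theta_0}\|\le r$. Consider the set of $\theta\in\mathcal O$ with $|v^\top(\bar K_T-K_\theta)b|<\delta_k$. By Lemma C.1 and the convexity of $\mathcal O$, this set meets each line in direction $W$ within an $s$-interval of length $2\delta_k/\mu$. Its conditional probability is therefore at most $2\delta_k\sqrt q/\mu$, which is at most $Ck^{-2}$ by (C.1). Borel–Cantelli completes the proof. $\blacksquare$

### C.2 Proof of Theorem 3.2

The argument is deterministic once Lemmas A.1 and C.2 hold. By Lemma A.1, $\mathcal E_T\le T^{\alpha+o(1)}$, and we may replace $\lambda_T$ by $\lambda_{\min}(G_T)$.

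Inequality (A.1) gives the upper bound in (3.2). With Lemma C.2, it also gives

$$\mathcal E_T\big(1+\lambda_{\min}(G_T)\big)\ge T/(2k^4)$$

for large $T=2^k$. The lower bound in (3.2) follows by monotonicity.

Suppose now that (3.1) fails. Let $\bar\gamma$ be the limit superior, and choose $\gamma$ with $\bar\gamma<\gamma<\gamma_p(\alpha)$. Since $\gamma_p$ is continuous, we may increase $\alpha$ slightly so that $\mathcal E_T\le T^\alpha$ for all large $T$, while keeping $\alpha<1$ and $\gamma<\gamma_p(\alpha)$. With $\beta=1-\alpha$, we have $\beta<\gamma<1/2$ by (3.2).

Let $f_1(k)\le\dots\le f_p(k)$ be the base-two logarithms of the eigenvalues of $G_{2^k}$. For large $k$,

$$(\beta-o(1))k\le f_1(k)\le(\bar\gamma+o(1))k,\qquad f_p(k)\le\alpha k .$$

Hence the potential

$$\Psi(k)=\sum_{i=1}^p\log\frac{f_i(k)}k$$

is well defined and bounded for large $k$. We will show that every large $k$ has a successor $m>k$ with

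$$\Psi(m)\ge\Psi(k)+\log\big(\gamma_p(\alpha)/\gamma\big). \tag{C.3}$$

Iterating (C.3) contradicts boundedness.

*Step 1: the gain is corrected before a deadline.* Let $v$ be the eigenvector in Lemma C.2, and let $k^*=\lfloor\gamma k/\beta\rfloor>k$. Lemma C.2 and (A.1) give

$$\|v^\top(\bar K_{2^k}-K_\theta)\|^2\ge2^{-\bar\gamma k-o(k)},\qquad\|\bar K_{2^{k^*}}-K_\theta\|^2\le2\cdot2^{-\beta k^*}\le4\cdot2^{-\gamma k}.$$

The second quantity is negligible compared with the first, and there are only $O(k)$ doublings between the two times. So there is $m\in(k,k^*]$ such that $D=\bar K_{2^m}-\bar K_{2^{m-1}}$ satisfies

$$\|D^\top v\|^2\ge2^{-\bar\gamma k-o(k)}.$$

*Step 2: the correction increases the determinant.* Write $G=G_{2^k}$ and $g=2^{(m-2)/2}DD^\top v/\|D^\top v\|$. By (A.2) and the monotonicity of $G_T$,

$$G_{2^m}\succeq G+2^{m-2}DD^\top\succeq G+gg^\top .$$

For large $k$,

$$\frac{\det(G+gg^\top)}{\det G}=1+g^\top G^{-1}g\ge\frac{(v^\top g)^2}{\lambda_{\min}(G)}=\frac{2^{m-2}\|D^\top v\|^2}{\lambda_{\min}(G)}\ge2^{m-2\gamma k}.$$

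*Step 3: interlacing.* Let $\tilde f_1\le\dots\le\tilde f_p$ be the base-two logarithms of the eigenvalues of $G+gg^\top$. Then $f_i(k)\le\tilde f_i\le f_i(m)\le\alpha m$. Because the update has rank one, we also have $\tilde f_i\le f_{i+1}(k)$ for $i<p$.

The intervals $[f_i(k),\tilde f_i]$ therefore lie in $(0,\alpha m]$ and have disjoint interiors. By Step 2, their total length is at least $m-2\gamma k>0$. The integral of $1/y$ over such a set is smallest when the set sits at the right end of $(0,\alpha m]$. Thus

$$\sum_{i=1}^p\log\frac{f_i(m)}{f_i(k)}\ \ge\ \sum_{i=1}^p\int_{f_i(k)}^{\tilde f_i}\frac{dy}y\ \ge\ \log\frac{\alpha m}{2\gamma k-\beta m}.$$

The last denominator is at least $\gamma k$, since $m\le k^*$. With $s=m/k\in(1,\gamma/\beta]$, we obtain

$$\Psi(m)-\Psi(k)\ge\log\frac{\alpha s^{1-p}}{2\gamma-\beta s}. \tag{C.4}$$

*Step 4: the potential increases.* We claim that $\varphi(s):=\alpha s^{1-p}+\beta s\ge2\gamma_p(\alpha)$.

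If $p=1$, then $\varphi(s)\ge\alpha+\beta=1$. If $p\ge2$, then $s<\gamma_p(\alpha)/\beta=\kappa$. On $[1,\kappa]$ we have

$$\varphi'(y)=\beta-(p-1)\alpha y^{-p}\le\beta-(p-1)\beta\le0,$$

so $\varphi(s)\ge\varphi(\kappa)=2\beta\kappa=2\gamma_p(\alpha)$.

The ratio in (C.4) is therefore at least

$$\frac{2\gamma_p(\alpha)-\beta s}{2\gamma-\beta s}\ge\frac{\gamma_p(\alpha)}{\gamma}.$$

This proves (C.3). $\blacksquare$

### C.3 Proof of Theorem 3.3

We show that too little excitation would produce a sequence of confidence intervals that is impossibly narrow. The last step adapts the classical argument for the iterated logarithm in sequential testing, which goes back to Farrell [8].

Let $\psi(T)=\sqrt{T\log\log T}$ and $\epsilon=\mu/44$. For $\theta\in\mathcal U$ we have $\mu_\theta/100<0.022\mu<\epsilon$. So it suffices to exclude self-tuning trajectories with $\theta\in\mathcal U$ and $v^\top G_Tv\le\epsilon\psi(T)$ for all large $T$.

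On such a trajectory, (A.2) gives $\|v^\top(\bar K_{2T}-\bar K_T)\|^2\le2\epsilon\psi(2T)/T$. Sum the square roots over $T,2T,4T,\dots$ and use $\bar K_T\to K_\theta$. Since $2^{3/4}/(1-2^{-1/4})<11$, for large $T$ we get

$$\|v^\top(K_\theta-\bar K_T)\|\le11\sqrt{\epsilon\psi(T)/T}.$$

Set

$$t_k=2^{k^2},\qquad\omega_k=11\sqrt{\epsilon\psi(t_k)/t_k},\qquad\xi_k(\theta)=v^\top(K_\theta-\bar K_{t_k})b .$$

Fix $k_0\ge2$ with $t_{k_0}>n$. For $k\ge k_0$, let $E_k$ be the event that $\theta\in\mathcal U$ and, for all $k_0\le j\le k$,

$$\|\bar K_{t_j}-K_{\theta_0}\|\le r,\qquad v^\top G_{t_j}v\le\epsilon\psi(t_j),\qquad|\xi_j(\theta)|\le\omega_j .$$

Each trajectory to be excluded lies in $E=\bigcap_kE_k$ for some $k_0$. It remains to show that $\bar{\mathbb P}(E)=0$.

Let $Y_k$ be the event that $\theta\in\mathcal O$, that $|\xi_j(\theta)|\le2\omega_j$ for $k_0\le j<k$, and that $|\xi_k(\theta)|>2\omega_k$. The events $Y_k$ are pairwise disjoint.

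Condition on $\mathcal F_{t_k}$, so that $E_k$ and $Y_k$ become sets of parameters. Take $W$ and $q$ from (C.1) at time $t_k$, and let $s=4\omega_k/\mu$. Suppose that $\theta\in E_k$. Then $\|W\|\le C$, and for all $k$ beyond a deterministic threshold:

- Both points $\theta\pm sW$ lie in $\mathcal O$.
- By Lemma C.1, $|\xi_k(\theta\pm sW)|\ge4\omega_k-\omega_k>2\omega_k$.
- For $k_0\le j<k$, we have $|\xi_j(\theta\pm sW)|\le\omega_j+C\omega_k\le2\omega_j$. Here we use that $K_\theta$ is Lipschitz on $\mathcal O$ and that $\omega_k/\min_{k_0\le j<k}\omega_j\to0$.

Thus both translates $E_k\pm sW$ lie in $Y_k$. Moreover, when $E_k$ is nonempty,

$$\frac{s^2q}2\le\frac{8\omega_k^2}{\mu^2}\big(C+\epsilon\psi(t_k)\big)=\frac{968}{44^2}\log\log t_k+o(1)\le\log k+o(1).$$

Integrate (C.2) over $E_k$ and take expectations. For all large $k$, this gives

$$\bar{\mathbb P}(Y_k)\ge\frac{\bar{\mathbb P}(E_k)}{2k}\ge\frac{\bar{\mathbb P}(E)}{2k}.$$

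The left side is summable because the $Y_k$ are disjoint. Hence $\bar{\mathbb P}(E)=0$. The statement for $p=1$ follows from Lemma A.1(c). $\blacksquare$

## Appendix D. Estimation Rates

*Proof of Proposition 3.4.* Let $h$ be a unit eigenvector of $V_T$ for $\lambda_T$. Under $\bar{\mathbb P}$, given $\mathcal F_T$, the first coordinate of $(\theta-\tilde\theta(T))h$ is Gaussian with variance $(1+\lambda_T)^{-1}$. The inequality in (a) therefore fails with probability at most $k^{-2}$, and Borel–Cantelli proves (a).

For (b), we use the self-normalized bound [1, Theorem 1]. For each coordinate $i$ and each $\delta>0$, with probability at least $1-\delta$, for all $T$,

$$\Big\|(I+V_T)^{-1/2}\sum_{t<T}z_tw_{t,i}\Big\|^2\le\log\det(I+V_T)+2\log(1/\delta).$$

We have $\operatorname{Tr}V_T=O(T)$ by Lemma A.1, and $\lambda_T\to\infty$ by (3.2). Hence $\|\hat\theta(T)-\theta\|^2=O(\log T/\lambda_T)$. Part (a), applied to $\hat\theta(T)$, gives the matching lower bound. $\blacksquare$

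*Proof of Corollary 3.5.* Suppose that (i) holds. Proposition 3.4(b) and the monotonicity of $\lambda_T$ give $\lambda_T=T^{2\rho+o(1)}$ almost everywhere on the given set. Theorem 3.2 then gives (ii).

Conversely, suppose that (ii) holds. Run Algorithm 1 with $\chi=1$ and $\gamma=2\rho$. If $p\ge2$, use the given $\alpha$. If $p=1$, use $2\rho\in[1/2,\alpha]$ in place of $\alpha$. In either case the hypotheses of Theorem 3.1 hold. So for every $\theta\in\mathcal B$, almost surely, the regret is at most $T^{\alpha+o(1)}$ and $\lambda_T=T^{2\rho+o(1)}$. Proposition 3.4(b) gives (i) for almost every $\theta\in\mathcal B$. $\blacksquare$
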